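\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTLP}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\Istar}{I^{*}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{One machine in four: a tight overload bound for the\\
configuration linear program with job sizes 1 and 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In restricted assignment with job sizes 1 and 2, feasibility of the
configuration linear program at an integer threshold $T$ guarantees a schedule
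of makespan at most $T+1$. Shavit (2026) showed by enumeration that the smallest
two-weight graph balancing instance with gap $3/2$ is a weighted complete graph
$\Istar$ with four machines and six jobs. There one machine must exceed $T$. We
ask how many machines can be forced to exceed it in an instance of any size.

The answer is one in four. For sizes 1 and 2, arbitrary allowed sets and every
feasible $T$, there is a random schedule of makespan at most $T+1$ in which each
machine exceeds $T$ with probability at most $1/4$. A schedule of that makespan
in which at most $\lfloor m/4\rfloor$ of the $m$ machines exceed $T$ can be
found in polynomial time. Both bounds are tight for every $T\ge2$. The
corresponding constant for the assignment relaxation is $1/2$.

When, in addition, each job is allowed on at most two machines, we determine
extremal instances. At $T=2$, those that force total overload $m/4$ are exactly
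the instances assembled from three explicit pieces. At every feasible $T$,
deleting at most a sixth of the jobs makes $T$ attainable, and a full sixth is
needed only for disjoint copies of $\Istar$. The minimality and uniqueness of
$\Istar$ and the list of four-machine gap instances are the smallest cases of
these theorems. No proof uses a computer.
\end{abstract}

\section{Introduction}

Lenstra, Shmoys, and Tardos \cite{LST90} showed how to round a fractional
schedule while adding less than one largest job to each machine. With job sizes
1 and 2, a fractional solution at an integer threshold $T$ thus becomes a
schedule of makespan at most $T+1$. The extra unit cannot be avoided even if one
starts from the \emph{configuration linear program}: Jansen, Land, and Maack
\cite{JLM16} gave an instance with relaxation value 2 and optimum 3. Shavit
\cite{Sha26} calls such instances \emph{witnesses}. Within two-weight graph
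balancing, he proved by exhaustive enumeration that a witness needs four
machines and six jobs, and that only one, $\Istar$, has six jobs.

The makespan does not say how much of a schedule lies above the threshold. It is
$T+1$ whether one machine is late or all of them are. Disjoint copies of
$\Istar$ force one machine in four to be late, and one job in six must be
deleted before the rest fit. Minimality of $\Istar$ does not make these ratios
the worst ones. In a large instance the obstructions can overlap, and a machine
can take part in many of them. We ask whether overlapping obstructions can do
more damage than disjoint copies of the smallest one, and show that they cannot.

\paragraph{Contributions.}
Throughout, sizes are 1 and 2, there are $m$ machines and $n$ jobs, and the
configuration linear program is feasible at the integer $T$.
\begin{enumerate}
\item \textbf{One machine in four.} For arbitrary allowed sets, there is a
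random schedule of makespan at most $T+1$ in which each machine exceeds $T$ with
probability at most $1/4$ (Theorem~\ref{thm:quarter}). The constant is tight for
every $T\ge2$ (Theorem~\ref{thm:assembly}). In polynomial time one finds a
schedule of makespan at most $\OPT+1$ in which three quarters of the machines
finish by $\OPT$. The best earlier bound we know is $1/2$, with a small
unspecified improvement on average at $T=2$ (Section~\ref{sec:known}).
\item \textbf{The extremal instances.} For graph balancing at $T=2$, we list all
instances, of every size, in which total overload $m/4$ is unavoidable
(Theorem~\ref{thm:extremal}).
\item \textbf{One job in six, and uniqueness.} For graph balancing at any $T$,
deleting at most $n/6$ jobs leaves an instance of optimum at most $T$. Only
disjoint copies of $\Istar$ need that many (Theorem~\ref{thm:sixth}). For
arbitrary allowed sets we prove the bound $n/6$ when $T\ge3$, and $n/5$ when
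$T=2$ (Proposition~\ref{prop:hyper}).
\end{enumerate}

\section{Preliminaries}

An instance $I$ has $m$ machines and a set $J$ of $n\ge1$ jobs. Job $j$ has a
size $p_j\in\{1,2\}$ and a nonempty set $M(j)$ of allowed machines. The
\emph{unit} jobs form the set $J_1$, and the \emph{big} jobs, of size 2, form
$J_2$. If $|M(j)|\le2$ for all $j$, the instance belongs to \emph{two-weight
graph balancing}, and we treat jobs as edges of a multigraph on the machines. A
job with $|M(j)|=1$ is a \emph{singleton}. The instance $\Istar$ is $K_4$ with
big jobs on a perfect matching and unit jobs on the other four edges.

Let $T$ be a positive integer. A configuration for machine $i$ is a set of jobs
allowed on $i$, of total size at most $T$. The configuration linear program asks
for weights $y_{i,C}\ge0$ on configurations such that
\[
\sum_C y_{i,C}=1\quad\text{for each machine }i,\qquad
\sum_i\sum_{C\ni j}y_{i,C}=1\quad\text{for each job }j .
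\]
If they exist we say that $I$ is \emph{feasible at $T$}. The least such $T$ is
$\OPTLP(I)$, and the least makespan of a schedule is $\OPT(I)$.

A machine is \emph{overloaded} if its load exceeds $T$. We measure the distance
from makespan $T$ in two ways. The \emph{excess} is the least total overload,
\[
\exc_T(I)=\min_{\text{schedules}}\ \sum_i\max(\mathrm{load}_i-T,\,0).
\]
The \emph{deletion number} $\del_T(I)$ is the least number of jobs whose removal
leaves an instance of optimum at most $T$. Removing a job from an overloaded
machine lowers the total overload by at least 1, so $\del_T(I)\le\exc_T(I)$.

Our matrices have a row for each machine and a column for each job, and we write
$X_i(S)=\sum_{j\in S}X_{ij}$. The upper bounds use only the following
consequence of feasibility.

\begin{lemma}[shares]\label{lem:shares}
If $I$ is feasible at $T$, there is a matrix $x\ge0$, with $x_{ij}=0$ unless
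$i\in M(j)$, such that
\begin{align}
\textstyle\sum_i x_{ij}&=1 &&\text{for all }j,\label{eq:cover}\\
2x_i(J_2)+x_i(J_1)&\le T &&\text{for all }i,\label{eq:load}\\
x_i(J_2)+x_i(U)&\le \tfrac12\,(T+|U|-1)
 &&\text{for all $i$ and all $U\subseteq J_1$ with $T+|U|$ odd.}\label{eq:odd}
\end{align}
These inequalities imply $x_i(J_2)\le\lfloor T/2\rfloor$.
\end{lemma}

\begin{proof}
Put $x_{ij}=\sum_{C\ni j}y_{i,C}$. Then \eqref{eq:cover} and \eqref{eq:load} are
immediate. A configuration with $b$ big jobs and $u$ jobs of $U$ has $2b+u\le T$
and $u\le|U|$. So $2(b+u)\le T+|U|$, strictly when the right side is odd.
Averaging gives \eqref{eq:odd}. The last claim follows from \eqref{eq:load} for
even $T$, and from \eqref{eq:odd} with $U=\emptyset$ for odd $T$.
\end{proof}

We also use a standard form of flow integrality; see \cite{BCKM13}. A family of
sets is \emph{laminar} if any two members are nested or disjoint.

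\begin{lemma}[laminar rounding]\label{lem:laminar}
Let $W$ be a nonnegative matrix, and for each machine $i$ let $\mathcal L_i$ be
a laminar family of job sets containing $J$. There is a random integer matrix
$Y$ with $\E Y=W$ in which every entry, every column sum, and every sum $Y_i(S)$
with $S\in\mathcal L_i$ is the floor or the ceiling of its mean. For rational
$W$, one integer matrix within these bounds can be found in polynomial time.
\end{lemma}

\begin{proof}
Build a network with an arc from the source to each job $j$, and an arc from $j$
to the smallest member of each $\mathcal L_i$ containing it. Join each nonempty
member of $\mathcal L_i$ to the next larger member containing it, and the top
member to the sink. Then $W$ defines a flow whose arc values are the listed
quantities. The flows lying between the floors and ceilings of these values form
an integral polytope. Write $W$ as a convex combination of its vertices. One
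vertex is found by a flow computation.
\end{proof}

\section{Witnesses of excess $m/4$}

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=1.1,
  v/.style={circle,draw,inner sep=1pt,minimum size=15pt},
  p/.style={v,fill=black!15}]
  \node[p] (a) at (0,0) {$a$};   \node[v] (b) at (1,0.8) {$b$};
  \node[p] (c) at (2,0) {$c$};   \node[v] (d) at (1,-0.8) {$d$};
  \draw[thick] (a)--(b)--(c)--(d)--(a);
  \draw[very thick,dashed] (b)--(d);
  \node[p] (e) at (3.6,0) {$a$}; \node[v] (f) at (5.1,0) {$b$};
  \draw[thick] (e)--(f);
  \draw[thick] (e) to[bend left=35] (f);
  \draw[thick] (e) to[bend right=35] (f);
  \node[p] (g) at (6.7,0) {$a$}; \node[v] (h) at (8.2,0) {$b$};
  \draw[thick] (g) to[bend left=25] (h);
  \draw[thick] (g) to[bend right=25] (h);
  \draw[thick] (h) to[out=35,in=-35,looseness=7] (h);
\end{tikzpicture}
\caption{A diamond and the two arms. Ports are shaded. Solid edges are unit
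jobs, the loop is a unit singleton, and the dashed edge is a big job.}
\label{fig:pieces}
\end{figure}

\begin{definition}
A \emph{diamond} has four machines $a,b,c,d$, unit jobs on the cycle $abcd$, and
a big job on $bd$. Its \emph{ports} are $a$ and $c$. An \emph{arm} has two
machines $a,b$ and three unit jobs: either all three on $ab$, or two on $ab$ and
a singleton on $b$. Its port is $a$ (Figure~\ref{fig:pieces}). An
\emph{assembly} is a disjoint union of diamonds and arms, together with big jobs
forming a perfect matching of the ports.
\end{definition}

A connected assembly is a ring of diamonds, or a possibly empty chain of
diamonds with an arm at each end. So connected assemblies exist whenever 4
divides $m$. The ring with one diamond is $\Istar$.

\begin{theorem}\label{thm:assembly}
An assembly on $m$ machines is feasible at 2, and each of its schedules has
total overload at least $m/4$. The same holds at any threshold $T\ge2$ after
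$T-2$ unit singletons are added to every machine.
\end{theorem}

\begin{proof}
(a) Feasibility. A machine that meets a big job puts weight $1/2$ on that job
alone, and spreads weight $1/2$ evenly over the pairs of its unit jobs. In an
arm with three parallel jobs, $b$ spreads weight 1 evenly over the three pairs.
In the other arm, $b$ takes its singleton together with either parallel job,
with weight $1/2$ each. Every job is covered exactly once.

(b) Overload. There are $m/2$ ports, so in any schedule $m/4$ of them receive a
big job. Call these ports blocked. An arm with a blocked port carries load 5 on
two machines. In a diamond with $t$ blocked ports, suppose by symmetry that $bd$
goes to $b$. Then $b$ and the blocked ports carry $t+1$ big jobs and the $t$
unit jobs between them, so their overload is at least $t$. Summing over the
pieces gives $m/4$.

The added singletons raise every load and the threshold by the same amount.
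\end{proof}

\subsection{Earlier bounds, and what is borrowed}\label{sec:known}

Makespan $T+1$ is known. Besides \cite{LST90}, see Bir\'o and McDermid
\cite{BM14} for sizes 1 and 2. Kolliopoulos and Moysoglou \cite{KM13} and
Chakrabarty and Shiragur \cite{CS16} send big jobs through a flow network in
unit pieces and then reunite the pieces. We use the same device. These results
concern the largest load.

Total overload is the quantity lost in maximum budgeted allocation, and the
closest earlier bounds come from there. The assignment relaxation, given by
\eqref{eq:cover} and \eqref{eq:load}, has gap $3/4$ for that problem
\cite{CG10,Sri08}. Kalaitzis, M\k{a}dry, Newman, Pol\'a\v{c}ek, and Svensson
\cite[Lemma~1]{KMNPS14} round it so that each machine's expected overload is at
most a quarter of the largest size, which is $1/2$ here. For that relaxation
$1/2$ is tight: take $T=2$ and two machines, with a unit singleton on each and
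one big job between them. For the configuration linear program with arbitrary
sizes and equal budgets, they prove a ratio $3/4+c$ for some small $c>0$
\cite[Theorem~3]{KMNPS14}. At $T=2$ this gives $\exc_2\le(1/2-2c)m$. From their
work we take the idea of placing big jobs at random and then fitting small jobs
into the room that remains.

Inequality \eqref{eq:odd} is a Chv\'atal--Gomory cut. At $T=2$ and $|U|=1$ it is
the per-job inequality of \cite[Lemma~16]{Sha26}, and a constraint of the same
form is used in \cite{CKL15}. The arms are among the recurring parts observed in
\cite{Sha26}, and two arms with singletons form the witness of \cite{JLM16}.

The new step is Lemma~\ref{lem:double}. A flow rounding need not preserve
\eqref{eq:odd}, but it can be made to preserve one consequence of it, and that
consequence halves the overload probability.

\section{One machine in four}\label{sec:round}

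\begin{theorem}[overload probability]\label{thm:quarter}
Let $I$ have sizes in $\{1,2\}$ and arbitrary allowed sets, and let it be
feasible at $T$. There is a random schedule, always of makespan at most $T+1$,
in which each machine is overloaded with probability at most $1/4$. A schedule
of makespan at most $T+1$ with at most $\lfloor m/4\rfloor$ overloaded machines
can be found in deterministic polynomial time. In particular
$\exc_T(I)\le\lfloor m/4\rfloor$.
\end{theorem}

We first round $x$ to two assignments in which big jobs may be cut in half. We
choose one of the two and reunite the cut jobs at random. A machine that gains
load then tries to pass a unit job on, using the other assignment as a guide to
where unit jobs may move.

\begin{lemma}[doubling]\label{lem:double}
Let $x$ be as in Lemma~\ref{lem:shares}. There is a random integer matrix $Y$
with $\E Y_{ij}=2p_jx_{ij}$ and the following properties, where
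\[
B_i=Y_i(J_2),\qquad u_i=Y_i(J_1),\qquad R_i=B_i+u_i .
\]
\begin{enumerate}
\item[(a)] Column $j$ sums to $2p_j$. Each entry, each $B_i$ and each $R_i$ is
the floor or the ceiling of its mean. Hence $R_i\le2T$ and
$B_i\le4\lfloor T/2\rfloor$.
\item[(b)] If $R_i=2T$ and $B_i\equiv2\pmod4$, then $Y_{ij}=1$ for some unit job
$j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_{ij}=2p_jx_{ij}$ and $U_i=\{j\in J_1:x_{ij}>1/2\}$. Apply
Lemma~\ref{lem:laminar} with $\mathcal L_i=\{U_i,\ J_2,\ U_i\cup J_2,\ J\}$.
This gives (a).

Suppose (b) fails at $i$, and write $U=U_i$. Every unit entry of row $i$ is then
0 or 2. Entries in $U$ are at least 1 and the other unit entries are at most 1,
so the former are 2 and the latter are 0. Thus
\[
Y_i(U)=2|U|,\qquad Y_i(U\cup J_2)=2T,
\]
and $T-|U|=B_i/2$ is odd. Each displayed sum is less than its mean plus 1, so
\[
2x_i(U)>2|U|-1,\qquad 2x_i(U)+4x_i(J_2)>2T-1 .
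\]
Adding these and dividing by 4 contradicts \eqref{eq:odd}.
\end{proof}

Fix an outcome $Y$. The rest of the rounding has three steps.

\paragraph{Halving.}
Apply Lemma~\ref{lem:laminar} to $Y/2$ with $\mathcal L_i=\{J_1,J_2,J\}$, and
fix any outcome $Z$. We call $Z$ and $Z'=Y-Z$ the two \emph{halves}. Each is a
nonnegative integer matrix supported on allowed pairs, with column sums $p_j$
and row sums at most $T$. Each of $B_i$, $u_i$ and $R_i$ is divided between the
halves as evenly as possible.

Choose one half by a fair coin, and rename so that it is $Z$. Machine $i$ is
\emph{full} in this half if $Z_i(J)=T$. It is \emph{odd} or \emph{even}
according to the parity of $Z_i(J_2)$.

\paragraph{Placing the big jobs.}
A big job with an entry 2 in $Z$ goes to that machine. Every other big job has
two entries 1. These jobs form a multigraph whose odd-degree vertices are the
odd machines. Partition its edges into closed trails and open trails, so that
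the open trails end at odd machines and each odd machine is an end of exactly
one. The two ends of an open trail are \emph{partners}.

Orient each trail consistently, using an independent fair coin for each open
trail, and give each job to its head. Compared with $Z$, the load of an even
machine does not change. The load of an odd machine $i$ changes by a \emph{sign}
$\eps_i\in\{+1,-1\}$. Partners have opposite signs, and different pairs of
partners are independent. For use in the next step, give each even machine an
independent fair sign as well.

Since $Z_i(J_2)\le\lceil B_i/2\rceil\le2\lfloor T/2\rfloor$, and only an odd
value can grow,
\begin{equation}\label{eq:bigload}
\text{the big jobs placed on any machine have total size at most }
2\lfloor T/2\rfloor .
\end{equation}

\paragraph{Moving the unit jobs.}
Each unit job starts on its machine in $Z$. If its machine in $Z'$ is different,
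draw an arc from the first machine to the second. Call the resulting digraph
$D$. The arcs at $i$ are the unit jobs with $Y_{ij}=1$, and choosing the other
half reverses $D$. Out-degree minus in-degree at $i$ equals
$Z_i(J_1)-Z'_i(J_1)$, which is $1$, $-1$ or $0$. We call $i$ a \emph{start}, an
\emph{end}, or \emph{balanced}, respectively.

Consider a weak component of $D$ with at least one arc. If all its machines are
balanced, traverse it by one closed trail. Otherwise add an auxiliary vertex
with an arc to each start and from each end, take an Euler circuit, and remove
the auxiliary vertex. This partitions the arcs into directed trails, with one
beginning at each start and one finishing at each end.

For each machine that meets an arc, mark exactly one of its visits on these
trails. For a start or an end, mark the visit at which its trail begins or
finishes. The \emph{successor} of $i$ is the machine whose marked visit comes
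next on the same trail, read cyclically if the trail is closed. We then call $i$
its \emph{predecessor}, and the arcs between the two visits the \emph{segment}
of $i$. The construction has these properties:
\begin{itemize}
\item A machine has a successor exactly when it meets an arc and is not an end.
\item No machine is its own successor, because a closed trail carries the marks
of a whole component, which has at least two machines.
\item Each machine has at most one predecessor, and a start has none.
\item Different segments have no arc in common.
\end{itemize}
To \emph{shift} a directed trail is to move each of its jobs from tail to head.
This transfers one unit of load from its first machine to its last, and changes
no other load. The final step of the rounding is:
\begin{quote}
shift the segment of every odd machine that has sign $+1$ and has a successor of
sign $-1$.
\end{quote}

\begin{lemma}[bounds given $Y$]\label{lem:cond}
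The schedule has makespan at most $T+1$. Let $\pi_i(Y)$ be the probability,
given $Y$, that $i$ is overloaded. For every choice of halves, trails and marks:
\begin{enumerate}
\item[(a)] $\pi_i(Y)\le1/4$;
\item[(b)] $\pi_i(Y)=0$ if $R_i\le2T-2$ or $u_i=0$;
\item[(c)] $\pi_i(Y)\le1/8$ if $T$ is even, $R_i=2T-1$ and $u_i=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
An odd machine of sign $+1$ gains nothing from shifts. An odd machine of sign
$-1$ loses one unit and regains at most one. An even machine gains at most one.
So the final load of $i$ is at most $Z_i(J)+1$, and only a full machine can be
overloaded. For a machine that is full in the chosen half, the possibilities are
these.
\begin{center}
\begin{tabular}{llc}
\hline
machine $i$ & overloaded exactly when & probability\\
\hline
odd, with successor $k$ & $\eps_i=\eps_k=+1$ & $1/4$, or $0$ if $i,k$ are partners\\
odd, no successor & $\eps_i=+1$ & $1/2$\\
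even, with odd predecessor $h$ & $\eps_h=+1$ and $\eps_i=-1$ & $1/4$\\
even, no odd predecessor & never & $0$\\
\hline
\end{tabular}
\end{center}
The number $\pi_i(Y)$ is the average over the two halves.

(a) If $R_i\le2T-1$, then $i$ is full in at most one half, and the average is at
most $1/4$. So let $R_i=2T$.

If $B_i\equiv0\pmod4$, then $i$ is even in both halves. If $B_i\equiv2\pmod4$,
then $i$ is balanced and odd in both halves. It meets an arc by
Lemma~\ref{lem:double}(b), so it has a successor in both. In these two cases
each half contributes at most $1/4$.

If $B_i$ is odd, so is $u_i$. Then $i$ is a start in one half and an end in the
other, and it is odd in exactly one half. If it is odd as a start, both
probabilities are at most $1/4$. If it is even as a start, they are $0$ and
$1/2$. The average is again at most $1/4$.

(b) If $R_i\le2T-2$, then $i$ is full in neither half. If $u_i=0$, then $i$
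receives no unit job, and \eqref{eq:bigload} applies.

(c) Here $B_i=2T-2$, so $Z_i(J_2)=T-1$ is odd in both halves. The machine is
full only in the half that gives it its one unit job. There it is a start, and
the probability is at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
Lemma~\ref{lem:cond}(a) gives the random schedule. For the algorithm, solve
\eqref{eq:cover}--\eqref{eq:odd} by the ellipsoid method. Separation is by
sorting, since for each cardinality it suffices to test the set $U$ of largest
shares. Compute one $Y$ and its halves by flows. The proofs of
Lemma~\ref{lem:double}(b) and Lemma~\ref{lem:cond} use only the floor and
ceiling bounds, so they apply to this $Y$. In one of the two halves the expected
number of overloaded machines is at most $m/4$. Each event in the table depends
on at most two coins, so we can fix the coins one at a time without increasing
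the conditional expectation.
\end{proof}

Running the algorithm at the least $T$ for which
\eqref{eq:cover}--\eqref{eq:odd} is solvable gives a schedule of makespan at
most $\OPT+1$, in which at most $\lfloor m/4\rfloor$ machines exceed $\OPT$.

\section{The extremal instances at threshold 2}

\begin{theorem}[classification]\label{thm:extremal}
Let $I$ be a two-weight graph balancing instance on $m$ machines that is
feasible at 2. Then $\exc_2(I)=m/4$ if and only if $I$ is an assembly.
\end{theorem}

\begin{proof}
Assemblies have excess $m/4$ by Theorems~\ref{thm:assembly}
and~\ref{thm:quarter}. Conversely, let $\exc_2(I)=m/4$. Every outcome of the
rounding then overloads at least $m/4$ machines, while the mean given $Y$ is at
most $m/4$. So for every $Y$ of positive probability, and every choice of
trails and marks, all $\pi_i(Y)$ equal $1/4$, and every outcome has total
overload exactly $m/4$. In particular, no outcome allows a transfer of one unit
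from an overloaded machine to a machine of load 1. We call such a transfer an
\emph{improvement}.

\emph{Consequences of equality.} Call $(B_i,u_i)$ the \emph{type} of $i$. By
Lemma~\ref{lem:cond}(b), $R_i\in\{3,4\}$ and $u_i\ge1$. If $R_i=3$, then in its
one full half $i$ must be odd and have no successor. This excludes $(0,3)$ and
$(2,1)$. The possible types are therefore
\[
(0,4),\quad(1,3),\quad(2,2),\quad(3,1),\quad\text{and $(1,2)$ with no arcs.}
\]
Type $(0,4)$ is balanced and even, and type $(2,2)$ is balanced and odd, with
exactly two arcs. Type $(1,3)$ is an even start in one half and an odd end in
the other. Type $(3,1)$ has one arc, and is an odd start in one half and an even
end in the other. Every machine that is odd or meets an arc is full.

Four facts hold in each half. The first two hold because the bounds in the proof
of Lemma~\ref{lem:cond}(a) are attained.
\begin{enumerate}
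\item[(i)] An odd machine is not the partner of its successor.
\item[(ii)] An even machine that meets an arc and is not a start has an odd
predecessor.
\item[(iii)] If an even machine $w$ has an odd predecessor $h$ and an odd
successor $k$, then $h=k$.
\end{enumerate}
For (iii), suppose $h\ne k$ and take $\eps_h=+1$, $\eps_w=\eps_k=-1$. Then $w$
is overloaded, $k$ has load 1, and shifting the segment of $w$ is an
improvement.

For the fourth fact, let $t_i\in\{0,1\}$ indicate that $\eps_i=+1$. By the
table, the number of overloaded machines is
\[
\sum_{\substack{i\text{ odd,}\\ \text{no odd successor}}}t_i\;+
\sum_{\substack{i\text{ odd,}\\ \text{with odd successor }k}}t_it_k .
\]
For odd $i$, let $g_i$ be the coefficient of $t_i$ in this polynomial. It is a
sum of two terms. The first is $t_k$ if $i$ has an odd successor $k$, and 1
otherwise. The second is $t_h$ if $i$ has an odd predecessor $h$, and 0
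otherwise. By (i), reversing the coin of partners $i,i'$ changes the count by
$\pm(g_i-g_{i'})$. The count is constant, so:
\begin{enumerate}
\item[(iv)] If $i$ and $i'$ are partners, then $g_i=g_{i'}$ for all values of
the coins.
\end{enumerate}

\emph{Step 1: machines of type $(0,4)$.} Let $w$ have this type. Since
$\pi_w(Y)=1/4$, it has an odd predecessor $h$. Being balanced, it has a
successor, which is odd by (ii) and equals $h$ by (iii). So their trail is
closed, and $\{h,w\}$ is a component of $D$. The machine $h$ is balanced and
odd, hence of type $(2,2)$. The component therefore consists of two arcs between
$h$ and $w$.

\emph{Step 2: no machine has type $(3,1)$.} Suppose $v$ does. Take the half in
which $v$ is an odd start. Let $w$ be its successor and $v'$ its partner.

Suppose first that $w$ is odd. By (iv), $g_{v'}=g_v=t_w$. This can vanish, so
$v'$ has an odd successor $k$. We have $k\ne w$, because $w$ has only one
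predecessor, so $g_{v'}$ is not $t_k$ alone. Hence $g_{v'}=t_k+t_h$ for some
$h$. Such a sum is constantly 1 if $h$ and $k$ are partners, and otherwise takes
the value 2. Neither agrees with $t_w$.

So $w$ is even and not a start. By Step 1 it has type $(3,1)$ too. A machine
with $B_i=3$ has $x_i(J_2)>1/2$, so by \eqref{eq:odd} all its unit shares are
below $1/2$. Since jobs have at most two allowed machines, no unit job joins $v$
and $w$. The segment of $v$ therefore has an unmarked visit to some third
machine $k$. Then $k$ meets at least three arcs, and by Step 1 its type is
$(1,3)$.

We may assume that $k$ is an odd end in this half. Otherwise pass to the other
half, reverse all trails, and exchange the names $v$ and $w$. The predecessor
$h$ of $k$ is neither $v$ nor $w$, and by (i) it is not the partner of $k$. So
the signs $\eps_v=\eps_w=+1$, $\eps_h=\eps_k=-1$ can occur together. Then $v$ is
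overloaded, its segment has not been shifted, and $k$ has load 1. Shifting the
part of that segment from $v$ to $k$ is an improvement, a contradiction.

\emph{Step 3: the arms.} Now $B_i\le2$ for every $Y$, so $x_i(J_2)\le1/2$ for
all $i$. Each big job thus has share $1/2$ on each of two machines, and the big
jobs form a matching. Only the types $(0,4)$ and $(2,2)$ remain, and partners
are the two ends of a big job.

Let $\{h,w\}$ be a component as in Step 1. Besides its two arcs, $w$ has exactly
one unit job $f$ with $Y_{wf}=2$. Every unit job that is not an arc arises in
this way. Suppose $f$ is allowed on a machine $k\notin\{h,w\}$. Let $k'=k$ if
$k$ is odd. Otherwise let $k'$ be the odd machine in the component of $k$. Take
$\eps_h=+1$, and give sign $-1$ to $w$, to $k'$ and to the predecessor of $k'$.
This is possible by (i). Then $w$ is overloaded and $k'$ has load 1. Move $f$ to
$k$, and if $k\ne k'$ shift the segment of $k$. This is an improvement. So $f$
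is a singleton or a third job on $hw$, and $\{h,w\}$ is an arm with port $h$.

\emph{Step 4: the diamonds.} Every other component of $D$ is a cycle of odd
machines. By Step 3, the only unit jobs allowed on these machines are the arcs
of the cycle. A machine $v$ on it, with neighbours $a$ and $b$, has
$g_v=t_a+t_b$. The port of an arm has $g=1$.

Suppose the neighbours $a,b$ of some $v$ on the cycle are not partners. Then
$g_v$ is not constant, and as a function of the coins it determines the multiset
$\{a,b\}$. By (iv), the partner $v'$ has the same neighbours. Also $a\ne b$,
since $a$ meets only two arcs. So the cycle is $vav'b$, and with the big job
$vv'$ it is a diamond.

Otherwise the two neighbours of every machine on the cycle are partners. Let $v$
have neighbours $a,b$. Then both $a$ and $b$ have neighbours $v,v'$, and we get
the same diamond, with its ports matched to each other.

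All machines and unit jobs now lie in arms and diamonds, and the remaining big
jobs form a perfect matching of the ports.
\end{proof}

\section{One job in six, and uniqueness}

In a cubic multigraph $m/4=n/6$. To pass from machines to jobs we need a better
bound at machines of smaller degree. The rounding of Section~\ref{sec:round}
already gives one, once we average over $Y$.

\begin{lemma}[machines with one unit job]\label{lem:eighth}
A machine on which at most one unit job is allowed is overloaded with
probability at most $1/8$.
\end{lemma}

\begin{proof}
Call the machine $i$. By \eqref{eq:bigload} we may assume that $T$ is even and
that exactly one unit job $f$ is allowed on $i$. Then $u_i=Y_{if}$. Put
$s=R_i+u_i-2T+4$. By \eqref{eq:odd} with $U=\{f\}$,
\[
\E s=4\bigl(x_i(J_2)+x_{if}\bigr)-2T+4\le4 .
\]
If $\pi_i(Y)>0$, then $R_i\ge2T-1$ and $u_i\ge1$. So $s\ge4$, with equality only
in the case of Lemma~\ref{lem:cond}(c). Together with Lemma~\ref{lem:cond}(a)
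this gives
\[
\pi_i(Y)\le\tfrac18\max(s-3,\,0).
\]
Each of $R_i$ and $u_i$ takes at most two consecutive values, so any two values
of $s$ differ by at most 2. Hence either $s\le4$ always, or $s\ge3$ always. In
the first case $\pi_i(Y)\le1/8$ for every $Y$. In the second,
$\E\,\pi_i(Y)\le(\E s-3)/8\le1/8$.
\end{proof}

\begin{theorem}[deletions]\label{thm:sixth}
Let $I$ be a two-weight graph balancing instance with $n$ jobs that is feasible
at $T$. Then
\[
\del_T(I)\le\exc_T(I)\le n/6 .
\]
Moreover, $\del_T(I)=n/6$ if and only if $T=2$ and, apart from machines no job
can use, $I$ is a disjoint union of copies of $\Istar$.
\end{theorem}

\begin{proof}
If $T=1$ there are no big jobs, so either half is a schedule and the excess is
0. Let $T\ge2$, and discard the machines no job can use. Let $d(i)$ be the
number of jobs allowed on $i$, with singletons counted twice, so that
$\sum_id(i)=2n$. Let $P_i$ be the probability that the rounding overloads $i$.

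\emph{The bound.} If $d(i)\ge3$, then $P_i\le1/4\le d(i)/12$. Let $d(i)\le2$. If
only one job is allowed on $i$, or only two unit jobs, then $P_i=0$. In the
remaining case $d(i)=2$, and Lemma~\ref{lem:eighth} gives $P_i\le1/8<d(i)/12$.
Therefore
\[
\exc_T(I)\le\sum_iP_i\le\sum_i\frac{d(i)}{12}=\frac n6 .
\]

\emph{Equality.} Each copy of $\Istar$ needs a deletion at $T=2$, so disjoint
copies attain the bound. Conversely, let $\del_T(I)=n/6$. Then $P_i=d(i)/12$ for
all $i$, which forces $d(i)=3$ and $P_i=1/4$. By Lemma~\ref{lem:eighth}, at
least two unit jobs are allowed on every machine. There are no singletons,
since a machine with one would have just two allowed jobs, both unit, and could
not be overloaded. So $I$ is a loopless cubic multigraph, $n/6=m/4$, and the big
jobs form a matching.

Orient the unit jobs so that in-degree and out-degree differ by at most 1
everywhere. A machine that meets a big job then receives exactly one unit job,
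so all loads are at most 3 wherever the big jobs go. As $\del_T(I)>0$, it
follows that $T=2$. Hence $\exc_2(I)=m/4$, and $I$ is an assembly by
Theorem~\ref{thm:extremal}. An arm would contain a singleton or a machine of
degree 4, so all its pieces are diamonds.

Suppose the ports of some diamond $Q$ are not matched to each other. Send to
both ports of $Q$ their big jobs, and place the other jobs between ports
arbitrarily. This blocks $m/4$ ports. In $Q$, delete $bd$ and let $b$ and $d$
take the four unit jobs. In every other diamond, send $bd$ to $b$ and delete the
unit job between $b$ and each blocked port. Every remaining unit job has an
endpoint without a big job, and each machine meets only two unit jobs, so the
rest fits within 2. This uses $m/4-1$ deletions, a contradiction. So each
diamond has its ports matched together, and is a copy of $\Istar$.
\end{proof}

The smallest cases give computer-free proofs of \cite[Theorems 4, 5
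and~9]{Sha26}, and of the four-machine part of \cite[Theorem~15]{Sha26}.

\begin{corollary}
With sizes in $\{1,2\}$, every instance on at most three machines has
$\OPT=\OPTLP$. Within two-weight graph balancing, the only instance with at most
six jobs and $\OPT>\OPTLP$ is $\Istar$, up to unused machines. The four-machine
instances of that class with $\OPTLP=2$ and $\OPT=3$ are $\Istar$ and the three
assemblies of two arms.
\end{corollary}

\begin{proof}
If $\OPT>\OPTLP=T$, then $\exc_T\ge\del_T\ge1$. Apply
Theorems~\ref{thm:quarter}, \ref{thm:sixth} and~\ref{thm:extremal},
respectively.
\end{proof}

With larger allowed sets, degrees no longer count the jobs. Counting through $Y$
gives the same bound except at $T=2$.

\begin{proposition}\label{prop:hyper}
Let $I$ have sizes in $\{1,2\}$ and arbitrary allowed sets, and let it be
feasible at $T$. Then $\exc_T(I)\le n/6$ if $T\ge3$, and $\exc_T(I)\le n/5$ if
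$T=2$.
\end{proposition}

\begin{proof}
Fix $Y$ and put $\mu_i=B_i/4+u_i/2=(R_i+u_i)/4$, so that $\sum_i\mu_i=n$. If
$\pi_i(Y)>0$, then $\mu_i\ge T/2$ by Lemma~\ref{lem:cond}(b). For $T\ge3$ this
gives $\pi_i(Y)\le\mu_i/6$. For $T=2$, either $\mu_i\ge5/4$, or $\mu_i=1$ and
Lemma~\ref{lem:cond}(c) applies. In both cases $\pi_i(Y)\le\mu_i/5$. Sum over
$i$.
\end{proof}

\section{Discussion}

Within two-weight graph balancing, the smallest witness is also the densest
obstruction. Per machine it shares this position with the other assemblies. Per
deleted job it is the only connected extremal instance. Deciding whether an
instance feasible at 2 has positive excess is coNP-complete
\cite[Theorem~18]{Sha26}. By Theorem~\ref{thm:extremal}, excess $m/4$ can be
recognized by inspecting the multigraph.

\paragraph{Limits of the results.}
Both classifications are for graph balancing, and Theorem~\ref{thm:extremal} is
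for $T=2$ only. For arbitrary allowed sets at $T=2$, we do not know whether
$n/5$ in Proposition~\ref{prop:hyper} can be lowered to $n/6$.

The constant $1/4$ depends on the sizes. For even $k$, take the complete graph
on $m=k+2$ machines, with jobs of size $k$ on a perfect matching and unit jobs
on the other edges. It is feasible at $T=k$: each machine takes its large job or
its $k$ unit jobs, with weight $1/2$ each. In any schedule, the $k/2+1$ machines
holding large jobs are pairwise joined by unit jobs. So at least $k/2$ machines
are overloaded, a fraction that is $1/3$ at $k=4$ and tends to $1/2$. The total
overload is at least $\binom{k/2+1}{2}=km/8$. We leave open whether
$\exc_T\le km/8$ holds for all feasible instances with sizes $\{1,k\}$.
Theorem~\ref{thm:quarter} proves the case $k=2$.

\end{document}
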